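# Two Lossless Batteries on One Connection Can Be NP-Hard to Schedule, and the Long-Run Profit of Three Can Be Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery that keeps its charge over time can be scheduled in polynomial time, and its conversion losses can be absorbed into the prices. This study asks whether tractability survives when a fixed number of such batteries share one grid connection. For every rational round-trip efficiency strictly between 1/2 and 1, we construct a fixed battery and a fixed connection limit with the following properties. With two copies of the battery, maximizing profit is strongly NP-hard, and the convex hull of the schedules has no extended formulation of polynomial size. With three copies and periodic prices, it is undecidable whether the long-run profit reaches a given threshold, and a periodic optimal schedule need not exist. The prices may differ between batteries, but they come from a fixed finite list and can be taken arbitrarily close to one constant negative market price. These results concern exact optimization. Additive approximation remains polynomial.

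**Keywords:** Battery Energy Storage, Conversion Losses, Extended Formulations, Undecidability.

## 1 Introduction

Storage units are often installed side by side behind a single connection to the grid. Each unit is well understood on its own. Bakhshi and Ostrowski [1] call a battery *lossless* if it keeps its charge between periods. For such a battery they give a polynomial algorithm and a compact extended formulation, which is meant for use inside larger models. They also observe that the losses incurred in charging and discharging merely change the prices. We ask whether these conversion losses are still harmless in the smallest larger model, namely a few identical lossless batteries that share a connection.

With $k$ batteries and periods $t=1,\dots,T$, the problem is the mixed integer linear program (MILP)

$$\max\ \sum_{t=1}^T\sum_{i=1}^k \left(P^d_{it}d_{it}-P^c_{it}c_{it}\right) \tag{1a}$$

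$$\text{s.t. } s_{it}=s_{i,t-1}+c_{it}-d_{it}\qquad\forall i,t, \tag{1b}$$

$$s_{i0}=s_{iT}=H\qquad\forall i, \tag{1c}$$

$$0\le s_{it}\le 2H\qquad\forall i,t, \tag{1d}$$

$$0\le c_{it}\le Du_{it},\quad 0\le d_{it}\le D(1-u_{it}),\quad u_{it}\in\{0,1\}\qquad\forall i,t, \tag{1e}$$

$$-L\le \sum_{i=1}^k(\gamma c_{it}-d_{it})\le L\qquad\forall t. \tag{1f}$$

Without (1f), this is $k$ copies of the model in [1], each with its own prices. Storing $c$ draws $c/\eta^c$ from the grid, and releasing $d$ delivers $\eta^d d$. Dividing the net draw by $\eta^d$ gives (1f), where $\rho=\eta^c\eta^d$ and $\gamma=1/\rho$. Table 1 collects the notation. We call $(k,\rho,H,D,L)$ the *plant*. The plant is always fixed, and the input is the sequence of prices.

**Table 1.** Notation for formulation (1).

| Parameters | | Variables | |
|---|---|---|---|
| $\rho=1/\gamma$ | round-trip efficiency | $s_{it}$ | level of battery $i$ |
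| $2H$ | capacity of each battery | $c_{it}$ | energy stored |
| $D$ | power limit of each battery | $d_{it}$ | energy released |
| $L$ | limit of the connection | $u_{it}$ | operating mode |

For every rational $\rho\in(0,1)$ we construct $H$, $D$ and $L$ such that the following hold.

- If $k=2$ and $1/\rho$ is not an integer, problem (1) is strongly NP-hard (Theorem 1). Every extended formulation of its convex hull has size $2^{\Omega(T^{1/4})}$ (Theorem 2).
- If $k=3$ and the prices repeat daily, no algorithm decides whether the best long-run profit reaches a given number (Theorem 3). Here a day is any finite number of periods and is part of the input. For some daily prices, no periodic schedule is optimal (Corollary 2).

The condition on $1/\rho$ holds for every efficiency between 1/2 and 1. These difficulties disappear if $k=1$ or $\rho=1$ (Theorem 4).

The hardest single-battery instances in the experiments of [1] have constant negative prices. A constant negative market price corresponds, after scaling, to the *base price*

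$$P^c_{it}=-\gamma,\qquad P^d_{it}=-1. \tag{2}$$

All our instances are arbitrarily small perturbations of (2). In particular, they can be chosen to satisfy the realistic pricing condition $P^c/P^d>1$ of [1].

A single store has also been studied as the warehouse problem, for which Wolsey and Yaman [2] and Bansal and Günlük [3] give polynomial algorithms and extended formulations. Morales [4] derives valid inequalities for one battery, after scaling away its conversion losses. Girard [5] computes exact value functions for two stores at one node when the problem is convex. The hardness results known to us rely on richer device data, such as time-dependent limits or many vendors [6, 7], or on uncertainty [8]. We know of no earlier hardness result for a fixed deterministic plant, and of no undecidability result in storage scheduling.

Several of our tools are borrowed. The digit rule in Lemma 4 is a variant of rational base numeration [9]. Writing large numbers by repeated scaling is how subset sum is shown to be hard in Baumslag–Solitar groups [10]. Passing from subset sum to extension complexity follows [11]. Keeping a stack in a real number goes back to work on piecewise affine maps [12, 13], and the use of Hooper's theorem [14] to handle arbitrary starting states follows [15]. What is new is that one fixed plant performs all of these operations under the control of prices alone.

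Section 2 shows how prices program the plant. Sections 3 and 4 treat two batteries, and Section 5 treats three. Section 6 gives the tractable cases, and Section 7 concludes.

## 2 Optimality Conditions and Programs

Write $\gamma=p/q$ with coprime integers $p>q\ge1$, and let $k\in\{2,3\}$. We choose the constants in the following order.

1. Put $\beta=\gamma^2$, and let $B=\beta^r$ be the least power of $\beta$ that exceeds 2.
2. Let $\ell$ be a power of $pq$ so large that the integer $\delta=\ell(p-q)/(pq)$ exceeds $2B+3$. Put $L=\gamma\ell$ and $\Delta=q\delta=\ell(1-\rho)$.
3. Let $w\ge\ell$ be an integer, specified at the end of this section.
4. Put $D=pm$ and $E=\ell+\rho D=\ell+qm$. Here $m$ is coprime to $pq$ and so large that $E<D$ and $\rho D>2w+\ell+p$.
5. Let $H$ be the integer chosen in Lemma 2.

The *state* of the plant is the vector $x$ with $x_i=s_i-H$. We write $\mathbf 1_i$ for the $i$th unit vector.

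### 2.1 Prices as Instructions

A *move* is a vector $(c,d)$ that satisfies (1e) and (1f) in one period for some modes. Let $F$ be the set of moves. At the base price, the profit of a move is its net draw $G=\sum_i(\gamma c_i-d_i)$, which is at most $L$.

Fix two batteries $i,j$. Let $\Gamma$ be the set of moves with $G=L$ in which any other battery is idle. In terms of the net changes $y=c-d$, these moves are

$$y_j=\begin{cases}\ell-\rho y_i, & -D\le y_i\le0,\\ \ell-y_i, & 0\le y_i\le \ell,\\ -\gamma(y_i-\ell), & \ell\le y_i\le E.\end{cases} \tag{3}$$

So $\Gamma$ is the polygonal path through

$$A_1=(-D,E),\qquad A_2=(0,\ell),\qquad A_3=(\ell,0),\qquad A_4=(E,-D).$$

**Definition 1.** *The* instructions *for the pair $i,j$ are the following eight sets of moves: $\Gamma$, the four singletons $\{A_n\}$, and the pairs $\{A_1,A_4\}$, $\{A_1,A_3\}$, $\{A_2,A_4\}$. A* program *is a finite sequence of instructions. A* run *of a program takes one move from each instruction in turn and keeps all levels in $[0,2H]$.*

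**Lemma 1.** *For every instruction $I$ and every $\varepsilon>0$, there is a rational price vector within $\varepsilon$ of (2) whose most profitable moves are exactly those in $I$.*

*Proof.* The inequalities $G\le L$, $c\ge0$ and $d\ge 0$ are valid for $F$. Hence $\operatorname{conv}\Gamma$ is a face of the rational polytope $\operatorname{conv}F$, and this face meets $F$ exactly in $\Gamma$.

In the coordinates $(c_i,d_i,c_j,d_j)$ the four corners are $(0,D,E,0)$, $(0,0,\ell,0)$, $(\ell,0,0,0)$ and $(E,0,0,D)$. They are linearly independent, so $\operatorname{conv}\Gamma$ is a tetrahedron. The path $\Gamma$ consists of three of its edges, and the other three edges meet $\Gamma$ only in their endpoints. Thus every instruction is the intersection of $F$ with a face of $\operatorname{conv}F$.

Let $\pi$ be a rational linear function that exposes this face. Since $G$ is maximal on the face, $G+\varepsilon'\pi$ also exposes it for every $\varepsilon'>0$. Take $\varepsilon'$ small and rational. □

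Fix $\varepsilon$ and one such price vector for each instruction. A program then determines a sequence of prices. Let $U$ be the sum over its periods of the largest profit of a move. Lemma 1 gives the optimality condition used throughout:

$$\text{every schedule earns at most } U,\text{ with equality exactly when it is a run.} \tag{4}$$

### 2.2 Operations on the State

A program *performs* an operation if, from each admissible starting state, the end states of its runs are exactly the listed outcomes. If there is no outcome, the program *rejects* the state. In the coordinates $(i,j)$, put

$$J=D+E,\qquad v_0=(J,-J),\qquad v_1=(D+\ell,-E),\qquad v_2=(E,-D-\ell).$$

Note that $v_1+v_2=(J+\ell)(1,-1)$.

**Lemma 2.** *For a suitable $H$, the following operations can be performed whenever the states before and after them lie in $[-10D,10D]^k$.*

*(a) Translate $x$ by a given integer vector.*

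*(b) Test $x_i\ge a$ or $x_i\le a$, for a given integer $|a|\le10D$. A test leaves the state unchanged if the inequality holds and rejects it otherwise.*

*(c) For a given $v\in\{\pm v_0,\pm v_1,\pm v_2\}$, add $zv$, where $z\in\{0,1\}$ is chosen freely.*

*Moreover, from any starting state, a run of a test ends in that same state and exists only if the inequality holds.*

*Proof.* We have $\ell(A_1+A_4)+(D-E)(A_2+A_3)=0$, with positive coefficients. So the semigroup generated by the $A_n$ is a group. It contains $\ell\mathbb Z^2$, as well as two vectors with determinant

$$D^2-E^2\equiv m^2(p^2-q^2)\pmod \ell .$$

This number is coprime to $\ell$, so the group is $\mathbb Z^2$. For each $i$, fix sequences $W_i^+$ and $W_i^-$ of singleton instructions with net effects $\mathbf 1_i$ and $-\mathbf 1_i$. Let the integer $\kappa$ bound every coordinate of every partial sum of these sequences, and put $H=11D+\kappa+1$. Concatenating the sequences proves (a), and it even works in $[-11D,11D]^k$.

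For (b), apply $W_i^-$ exactly $n\ge1$ times and then $W_i^+$ exactly $n$ times. The net effect is zero. The lowest displacement of coordinate $i$ is $-n-\kappa_0$, where the integer $\kappa_0\in[0,\kappa]$ does not depend on $n$. Its highest displacement is at most $\kappa$, and the other coordinates move by at most $\kappa$. Take $n=H+a-\kappa_0$. Then battery $i$ stays nonnegative exactly when $x_i\ge a$. For a state in the given box, no other bound can be violated. The test $x_i\le a$ is symmetric.

For (c), note that $v_0=A_4-A_1$, $v_1=A_3-A_1$ and $v_2=A_4-A_2$. Use the corresponding two-point instruction, and then translate by the negative of one of its two points. □

The next lemma works on a much smaller range. Define

$$\Psi(x)=\begin{cases}\rho x, & x\ge0,\\ x, & -\ell\le x\le0,\\ \gamma(x+\ell)-\ell, & x\le-\ell.\end{cases}$$

**Lemma 3.** *The following operations can be performed on states in $[-w,w]^k$.*

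*(a) Transfer: replace $(x_i,x_j)$ by $(0,\,x_j+f(x_i))$, where $f(x)$ is any one of $\rho x$, $\gamma x$ and $\Psi(x)$.*

*(b) Branch: given integers $a,b\in[-w,w]$ and $\sigma\in\{-1,0,1\}$, produce the outcome $x$ if $x_i\ge b$, and the outcome $x+\sigma\ell(\mathbf 1_i-\mathbf 1_j)$ if $x_i\le a$. Both outcomes are possible if both inequalities hold.*

*Proof.* All intermediate states below lie in the box of Lemma 2.

(a) Apply the instruction $\Gamma$, and then test that coordinate $i$ equals an integer $-n$. This forces $y_i=-(x_i+n)$. By (3), $y_j=\ell+\Psi(x_i+n)$.

For $f=\Psi$, take $n=0$. For $f=\rho x$, take a multiple of $p$ in $[w,D-w]$. For $f=\gamma x$, take a multiple of $q$ in $[w-E,\,-\ell-w]$. Such multiples exist by the choice of $m$. In each case $y_j-f(x_i)$ is an integer constant, and a translation finishes the operation.

(b) By a *step of length $J$* we mean $z_0v_0$, and by a *step of length $J+\ell$* we mean $z_1v_1+z_2v_2$, with freely chosen bits. Pick $J_1,J_2\in\{J,J+\ell\}$ with $J_1-J_2=\sigma\ell$, taking both equal to $J$ if $\sigma=0$. The program does the following.

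1. Add a step of length $J_1$.
2. Test $b\le x_i\le a+J_1$.
3. Subtract a step of length $J_2$.
4. Test $|x_i|\le w+\ell$.

Suppose the chosen bits are not all equal. Then the total change in $x_i$ has absolute value in $\{E-\ell,\ E,\ D,\ D+\ell,\ J,\ J+\ell\}$. Each of these is at least $E-\ell=\rho D>2w+\ell$, so the last test fails.

If all bits are 0, the state is unchanged and the first test says $x_i\ge b$. If all bits are 1, the state changes by $\sigma\ell(\mathbf 1_i-\mathbf 1_j)$, and the first test says that the original $x_i$ is at most $a$. In both cases the other half of that test holds automatically, because $J\ge2w$. □

We now use battery $i$ as a *register*. Another battery $j$ is its *helper*, and $x_j=0$ before and after each operation.

**Corollary 1.** *The following operations can be performed on the value $x$ of a register, as long as all values involved lie in $[-w,w]$. The numbers $a,b$ are integers.*

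- **(R1)** *Add an integer, test $x\ge a$ or $x\le a$, or reject exactly the values in $(a,b)$.*
- **(R2)** *For a given $\theta\in\{\pm q\delta,\pm p\delta\}$, produce $x$ if $x\ge b$, and $x+\theta$ if $x\le a$.*
- **(R3)** *Multiply $x$ by $\beta$ or by $1/\beta$.*
- **(R4)** *Leave $x$ unchanged if $x\ge0$, and replace it by $\beta(x+\Delta)$ if $x\le-\ell$. We use this operation only on such values.*
- **(R5)** *For two registers, subtract $z\ell$ from one and add it to the other, where $z\in\{0,1\}$ is chosen freely.*

*Proof.* (R1) follows from Lemma 2 and a branch with $\sigma=0$. (R5) is a branch with $a=w$ and $b=-w$.

For (R2), branch and then transfer the helper into the register with factor $\rho$ or $\gamma$. In the second outcome, the register changes by $\sigma\ell(1-\rho)=\sigma q\delta$ or by $\sigma\ell(1-\gamma)=-\sigma p\delta$.

For (R3), transfer to the helper and back, using the same factor twice. For (R4), transfer to the helper with $\Psi$ and back with $\gamma$. For $x\le-\ell$ this gives $\gamma\Psi(x)=\beta(x+\ell)-\gamma\ell=\beta(x+\Delta)$. □

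From here on, all programs are written in terms of (R1)–(R5). Their values, including those between the branches and transfers in the last proof, will be bounded by a constant that depends only on $\rho$ and $\ell$. **We take $w$ to be such a constant.** This fixes the plant, and each operation then takes a bounded number of periods.

## 3 Optimizing Over Two Batteries

In this section and the next, $k=2$ and $q\ge2$. Battery 1 is the register and battery 2 is its helper. A register of bounded range can still hold a long number in its low-order digits. The next lemma writes such a number by steering the gap between the two outcomes of one choice.

**Lemma 4.** *Let $K\ge1$ and $0\le\omega\le q^{2K}/\Delta$ be integers. Each of the following operations on $x\in[0,1]$ is performed by a program of length $O(K)$, computable in polynomial time:*

$$x\mapsto x+z\,\frac{\Delta\omega}{q^{2K}}\quad(z\in\{0,1\}\text{ chosen freely}),\qquad\qquad x\mapsto x-\frac{\Delta\omega}{q^{2K}}.$$

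*Proof.* Put $g_0=\omega/q^{2K}$. Suppose that $q^{2(K-j)}g_j$ is an integer for some $j<K$. Since $p$ and $q$ are coprime, there is an integer $n_j$ with

$$p^2\ \text{ dividing }\ q^{2(K-j)}(g_j-n_j)\qquad\text{and}\qquad\beta\le g_j-n_j<\beta+p^2 .$$

Put $g_{j+1}=(g_j-n_j)/\beta$. Then $q^{2(K-j-1)}g_{j+1}$ is an integer, and $1\le g_{j+1}<1+q^2$. In particular $g_K$ is a positive integer. All $g_j$ and $n_j$ are bounded in terms of $\rho$ alone.

The program first divides $x$ by $\beta$ a total of $K$ times. It then adds $z\Delta$, using (R2) with both outcomes allowed. From now on the register has the form

$$\xi+zg\Delta,\qquad \xi\in[0,1],$$

where the *gap* $g$ is known to the program. Initially $g=1$.

Whenever $g\ge1$, we can change $g$ by $\pm1$ without changing $\xi$. Indeed, the value is at most 1 if $z=0$, and at least $\Delta\ge2$ if $z=1$. So we apply (R2) with $a=1$, $b=2$ and $\theta=\mp\Delta$, and then add $\pm\Delta$.

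Use these unit steps to raise the gap to $g_K$. Then, for $j=K-1,\dots,0$, multiply by $\beta$ and change the gap by $n_j$. The multiplication gives $\xi=\beta^{-j}x$ and gap $g_j-n_j$, and the unit steps bring the gap to $g_j$.

For $j\ge1$, the gap moves monotonically between two numbers that are at least 1. For $j=0$, it decreases to $g_0\ge0$, so each step starts from at least $g_0+1$. Hence every step is permitted, and the final value is $x+zg_0\Delta$.

For the second operation, start the recursion at $g_0=-\omega/q^{2K}$. Omit the choice, and add $g_K\Delta$ and the $n_j\Delta$ unconditionally. □

*Example 1.* Let $\rho=2/3$, so that $\beta=9/4$, and let $g_0=1/16$. The recursion gives $n_0=-5$, $g_1=9/4$, $n_1=0$ and $g_2=1$. The gap grows from 1 to $9/4$ and then to $81/16$. Five unit steps then reduce it to $1/16$.

**Theorem 1.** *Let $\rho\in(0,1)$ be rational with $1/\rho$ not an integer, and let $\varepsilon>0$. For the fixed plant above with $k=2$, it is strongly NP-complete to decide whether the optimal value of (1) reaches a given number. This holds even if every period uses one of eight fixed price vectors, all within $\varepsilon$ of (2).*

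*Proof.* The problem is in NP, since fixing the modes leaves a linear program.

We reduce from SUBSET SUM. Given positive integers $\omega_0,\dots,\omega_n$, it asks whether $\sum_{i=1}^n\omega_iz_i=\omega_0$ has a binary solution. Let $K$ be least with $q^{2K}\ge\Delta\sum_{i=0}^n\omega_i$. Since $q\ge2$, $K$ is at most linear in the input size.

Starting from $x=0$, apply the first operation of Lemma 4 to $\omega_1,\dots,\omega_n$, and then the second operation to $\omega_0$. The register lies in $[0,1]$ before each of these operations. It ends at

$$\frac{\Delta}{q^{2K}}\left(\sum_{i=1}^n\omega_iz_i-\omega_0\right),$$

and the helper ends at 0. So a run satisfying (1c) exists exactly when the instance has a solution. By (4), this is exactly when the optimal value is $U$.

The horizon is $T=O(nK)$. All prices come from a fixed list, and $U$ is a rational number of size $O(T)$ with bounded denominator. The hardness is therefore strong. □

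## 4 Polyhedral Results

Let $\mathcal Q_T$ be the convex hull of the feasible solutions of (1). The *extension complexity* $\operatorname{xc}$ of a polytope is the least number of inequalities in an extended formulation of it. It does not increase on passing to a face or to an affine image. We use the following bound of Kaibel and Weltge [16]:

$$\operatorname{xc}\left(\operatorname{conv}\{zz^\top: z\in\{0,1\}^n\}\right)\ge1.5^n. \tag{5}$$

**Theorem 2.** *For the plant of Theorem 1, $\operatorname{xc}(\mathcal Q_T)\ge2^{\Omega(T^{1/4})}$.*

*Proof.* Consider binary variables $z_i$, $y_{ij}$ and $y'_{ij}$ with

$$z_i+z_j+2y_{ij}+y'_{ij}=3\qquad(1\le i<j\le n).$$

Every binary $z$ extends to a unique solution, and this solution has $y_{ij}=1-z_iz_j$. Each left side is at most 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation. It is a SUBSET SUM instance with $n^2$ items of $O(n^2)$ bits each.

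The program of Theorem 1 for this instance has length $T_n=O(n^4)$. By (4), the runs satisfying (1c) are the optimal schedules, so their convex hull is a face of $\mathcal Q_{T_n}$.

On these runs, the choice for each item can be read from a single period whose instruction is $\{A_1,A_4\}$. It is thus an affine function of the schedule. Hence the face maps affinely onto the polytope in (5), and $\operatorname{xc}(\mathcal Q_{T_n})\ge1.5^n$.

For $T\ge T_n$, the schedules that are idle after period $T_n$ span a face of $\mathcal Q_T$ that projects onto $\mathcal Q_{T_n}$. Take the largest $n$ with $T_n\le T$. □

## 5 Periodic Prices and Three Batteries

Now let $k=3$, and let $\rho\in(0,1)$ be any rational number. Batteries 1 and 2 are registers, and battery 3 is their helper.

A *tariff* is a finite sequence of price vectors, which we call a day. Let $V_N$ be the optimal value of (1) over $N$ days. Schedules can be concatenated, so $V_N$ is superadditive and the *long-run profit*

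$$v=\lim_{N\to\infty}V_N/N$$

exists. We construct tariffs under which each day simulates one step of a Turing machine.

### 5.1 Labels and Stacks

A register holds *label* $n\in\mathbb Z$ and *data* $\xi$ if $x=n\delta+\xi$ and $|\xi|\le B+1$. Since $\delta>2B+3$, an integer lies strictly between the ranges of any two consecutive labels. We use these integers as thresholds.

**Lemma 5.** *Suppose that the label lies in a given finite set. The following operations can be performed, with values bounded in terms of $\rho$, $\ell$ and the sets involved.*

*(a) For a finite relation $R$, replace the label $n$ by any $n'$ with $(n,n')\in R$, keeping the data.*

*(b) Multiply the data by $\beta$ if the label lies in a given set $A$, or divide the data by $\beta$ for all labels. The label is kept, and the new data must also have absolute value at most $B+1$.*

*(c) If both registers have data in $[0,1]$, one has label $n\in\{0,\dots,N\}$ and the other has label 0, exchange the two labels.*

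*Proof.* (a) Operation (R1) rejects any chosen label. Operation (R2) with $a=b$ adds $\pm p$ or $\pm q$ to all labels up to a chosen one. As $p$ and $q$ are coprime, we can change the distance between two neighbouring labels in use to any nonnegative integer, by doing the widening steps before the narrowing ones. Together with translations, this performs every nondecreasing map of the labels.

Operation (R2) with both outcomes allowed replaces each label $n$ by $n$ or $n+p$. Suppose we first spread the labels more than $p+1$ apart. Then all outcomes are distinct, and rejecting the unwanted ones *duplicates* one label.

Suppose instead that we place two neighbouring labels at 0 and 1, with all other distances above $p+1$. The outcomes are still distinct, because $p\ge2$. Keep $p$, 1 and the unmoved copies of the other labels. This *exchanges the order* of the two labels.

To perform $R$, reject the labels with no image and make one copy of $n$ for each pair $(n,n')\in R$. Sort the copies by $n'$ using exchanges, and finish with a nondecreasing map.

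(b) Relabel injectively, so that the labels outside $A$ are positive and those in $A$ have the form $-q-q^2h$ with $h$ large. Operation (R4) fixes the former. It sends the latter to

$$\beta(-q^2h\delta+\xi)=-p^2h\delta+\beta\xi .$$

Now restore the labels by (a). To divide, relabel by multiples of $p^2$, apply (R3), and restore the labels.

(c) Relabel $n$ as $pqn$, so that its register equals $n(p-q)\ell+\xi$. Apply (R5) exactly $N(p-q)$ times, and test that this register lies in $[0,1]$. Since $\ell\ge2$, the test holds precisely when $n(p-q)\ell$ has been moved. The other register now has label $pqn$, which we relabel as $n$. □

For a bit $e$ and $\xi\in[0,1]$, put

$$\operatorname{push}_e(\xi)=e+(\xi-e)/B .$$

The images $[0,1/B]$ and $[1-1/B,1]$ are disjoint. Let $\operatorname{pop}_e$ be the inverse map, which rejects every point outside the image of $\operatorname{push}_e$.

Either map can be applied to the data conditionally on the label lying in a set $A$. First subtract $e$. For a pop, multiply by $\beta$ on $A$, $r$ times. For a push, repeat the following $r$ times: multiply by $\beta$ outside $A$, then divide by $\beta$ for all labels. Finally add $e$, and use (R1) to reject data outside $[0,1]$. The data never exceeds $B+1$ in absolute value.

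For $\xi\in[0,1]$, let $\operatorname{str}(\xi)$ be the infinite bit string obtained by popping for as long as possible, padded with zeros if popping stops. Then

$$\operatorname{str}(\operatorname{push}_e\xi)=e\,\operatorname{str}(\xi). \tag{6}$$

Let $\mathcal K$ be the Cantor set of points at which popping never stops. Pushes and successful pops preserve $\mathcal K$, and every infinite bit string equals $\operatorname{str}(\xi)$ for some $\xi\in\mathcal K$.

**Definition 2.** *A* card *is a partial function*

$$\{\mathsf{yes},\mathsf{no},\mathsf{done}\}\times\{0,1\}\to\{\mathsf{yes},\mathsf{no},\mathsf{done}\}\times\{0,1\}\times\{-1,0,1\}.$$

*It acts on a control state and a two-way infinite bit tape as one step of a Turing machine.*

We keep the control state as the label of register 1, with $\mathsf{yes}=0$. Register 2 has label 0, and both registers have data in $[0,1]$. The string of register 1 is the tape from the head rightwards. The string of register 2 is the rest of the tape, read leftwards.

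**Lemma 6.** *Every card has a program such that each run carries out the card on the represented configuration. If both data lie in $\mathcal K$ and the card is defined on the configuration, then a run exists and ends with both data in $\mathcal K$.*

*Proof.* By Lemma 5(a), enlarge the label by two guessed bits $e,f$, allowing only those $e$ on which the card is defined in the current control state. Apply $\operatorname{pop}_e$ to register 1 and $\operatorname{pop}_f$ to register 2. Let $e'$ be the bit that the card writes.

- For a move to the right, push $f$ and then $e'$ on register 2.
- For no move, push $f$ on register 2 and $e'$ on register 1.
- For a move to the left, push $e'$ and then $f$ on register 1.

Each of these operations is conditional on the label, which Lemma 5(c) carries to the register concerned. Finally, return the label to register 1 and replace it by the new control state.

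By (6), the pops succeed only for correct guesses, and the strings change as the card prescribes. On $\mathcal K$ the correct guesses do succeed. □

There are finitely many cards. The values in their programs are therefore bounded in terms of $\rho$ and $\ell$, as required for the choice of $w$.

### 5.2 The Long-Run Profit

A configuration of a Turing machine is *immortal* if the machine never halts from it. The tape may have arbitrary, infinite content. Hooper [14] proved that no algorithm decides whether a given deterministic one-tape machine has an immortal configuration.

**Lemma 7.** *From a machine $M$ one can compute a program $\Pi$ with the following property. The infinite repetition of $\Pi$ has a run from some state if and only if $M$ has an immortal configuration.*

*Proof.* Add states and symbols without transitions until there are exactly $2^h$ of each. This does not affect immortality, since an immortal computation never uses them. Write states and symbols as blocks of $h$ bits.

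Represent the configuration with state $\sigma$ and scanned symbol $a_0$ by the bit tape

$$\cdots a_{-2}\,a_{-1}\,\sigma\,a_0\,a_1\cdots,$$

with the head on the first bit of $a_{-1}$. Every bit tape represents a configuration.

A transition to the right replaces the window $a_{-1}\sigma a_0$ by some $a_{-1}a'\sigma'$ and moves the head $h$ cells to the right. A transition to the left replaces it by some $\sigma'a_{-1}a'$ and moves the head $h$ cells to the left. So $M$ is a finite list of rules with distinct windows of $3h$ bits.

For each rule in turn we use the following cards, all of which do nothing in state $\mathsf{done}$.

1. A sequence of $3h$ cards moves right and compares the tape with the window of the rule. A mismatch changes $\mathsf{yes}$ to $\mathsf{no}$.
2. Another $3h$ cards move back.
3. Further cards, acting only in state $\mathsf{yes}$, write the new window and move the head to its new position.
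4. One card changes $\mathsf{yes}$ to $\mathsf{done}$, and $\mathsf{no}$ to $\mathsf{yes}$.

After the last rule comes a card that changes $\mathsf{done}$ to $\mathsf{yes}$ and is undefined otherwise. Started in state $\mathsf{yes}$, this sequence carries out one step of $M$, and it fails exactly when $M$ halts.

The program $\Pi$ first tests $x_1,x_2\in[0,1]$ and $x_3=0$, and then runs the programs of these cards. By the last statement of Lemma 2, any run starts in a state that represents a configuration. By Lemma 6, an infinite run makes this configuration immortal. Conversely, an immortal configuration represented by points of $\mathcal K$ gives an infinite run. □

**Theorem 3.** *Let $\rho\in(0,1)$ be rational, and let $\varepsilon>0$. For the fixed plant above with $k=3$, no algorithm decides, given a tariff and a rational number $U$, whether $v\ge U$. This holds even if every period uses one of at most 24 fixed price vectors, all within $\varepsilon$ of (2).*

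*Proof.* Take the tariff of $\Pi$, and let $U$ be the bound in (4) for one day. Then $v\le U$. By Lemma 7 and Hooper's theorem, it suffices to show that $v=U$ exactly when an infinite run exists.

Suppose there is an infinite run. Any state can be reached from any other in a bounded number of periods, by moving one battery at a time by at most $\ell$. So we can join the run, follow it, and return to (1c) at a bounded total loss. Hence $V_N\ge NU-O(1)$, and $v=U$.

Suppose there is no infinite run. The state space and the instructions are compact, so for some $N$ there is no run of $N$ days from any state. The largest profit over $N$ days, with free starting and ending states, is attained. By (4) it equals $NU-\varepsilon_0$ for some $\varepsilon_0>0$. Cutting a long schedule into blocks of $N$ days gives $v\le U-\varepsilon_0/N$. □

**Corollary 2.** *For the plant of Theorem 3, there is a tariff under which every periodic schedule earns strictly less than $v$ per day, whatever its period and starting levels.*

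*Proof.* Consider the tariffs built above. For each $N$, one MILP decides whether there is a run of $N$ days. Another decides whether there is such a run that ends in its starting state.

If $v<U$, the first answer is negative for some $N$. If some periodic schedule earns $U$ per day, then it is a run, and the second answer is positive for some $N$. If every one of these tariffs fell into one of the two cases, trying $N=1,2,\dots$ would decide whether $v=U$. So some tariff has $v=U$ but no periodic schedule that earns $U$ per day. □

## 6 Simplifications of Problem (1)

Two standard arguments show which features the preceding results need. The first shows that both sharing and conversion losses are necessary.

**Theorem 4.** *Fix a plant with rational data and with $k=1$ or $\rho=1$. Then (1) can be solved in $O(T)$ arithmetic operations, and $\operatorname{xc}(\mathcal Q_T)=O(T)$. For rational tariffs, $v$ is computable in polynomial time and is attained by a periodic schedule.*

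*Proof.* If $k=1$, constraint (1f) only lowers the power limits. If $\rho=1$, it is flow conservation at a node that represents the connection. In both cases, fixing the modes leaves a network flow polytope. After a change of units its bounds are integers, so all vertices of $\mathcal Q_T$ have integer levels.

Form a layered graph on the integer level vectors, with one arc for each feasible move and choice of modes. It has $O(T)$ arcs. Problem (1) is a longest path problem in this graph, and $\mathcal Q_T$ is a linear image of its path polytope.

For a tariff, identify layers that are one day apart. The resulting graph is strongly connected. So $v$ is given by a cycle of maximum mean weight, which can be found in polynomial time [17]. □

The second argument shows that exactness is necessary.

**Theorem 5.** *Fix any plant with positive rational data, and let $\bar P$ bound the absolute values of the rational prices. For rational $\alpha\in(0,1)$, the optimal profit per period can be found to within $2kD\bar P\alpha$, in time polynomial in the input size and $1/\alpha$. This holds both for (1) and in the long run.*

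*Proof.* Put $h=\alpha\min\{H,D,L/(k\gamma)\}$. In a feasible schedule, replace every state coordinate $x_i$ by $h\lfloor(1-\alpha)x_i/h\rfloor$. Constraints (1c) and (1d) still hold.

Each new net change is within $h$ of $1-\alpha$ times the old one. Its absolute value is therefore at most $(1-\alpha)D+h\le D$. The net draw of a battery is a positively homogeneous, $\gamma$-Lipschitz function of its net change. So the new total draw has absolute value at most $(1-\alpha)L+k\gamma h\le L$.

The profit of a period changes by at most $k\bar P(\alpha D+h)\le2kD\bar P\alpha$. It thus suffices to solve the path or cycle problem of Theorem 4 on a grid of $O(\alpha^{-k})$ states. □

## 7 Discussion and Conclusion

For one battery, conversion losses are a matter of pricing. For batteries that share a connection, they let the plant multiply a stored amount by a power of the efficiency. Together with the ban on simultaneous charging and discharging, this is enough to compute. Each battery has a compact convex hull by [1], yet one coupling constraint per period can destroy compactness for two of them. For three, imposing equal starting and ending levels over $N$ days can fall short of the long-run profit for every $N$.

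Our results have the following limits.

- The plants are constructed for the proofs. Their connection limit is small compared with their power limit, and their capacity is large. We do not claim hardness for every plant.
- The profit differences that encode the answers are very small, as Theorem 5 requires. The results rule out exact methods and exact compact formulations, but they do not predict solver performance on market data.

Three questions remain open.

- Our prices differ between batteries, although by arbitrarily little. We do not know the complexity when all batteries face exactly the same price sequence.
- Theorem 1 excludes the efficiencies $1/2,1/3,\dots$, for which the digit rule of Lemma 4 produces only integers.
- We do not know whether the long-run threshold problem is decidable for two batteries.
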